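# A Short Proof that Robust-RRT is Probabilistically Complete for Bounded Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust motion plan must avoid obstacles and reach the goal for every admissible initial state, model parameter, and disturbance. Wu, Lew, Solovey, Schmerling, and Pavone showed that their planner Robust-RRT almost surely finds one when the dynamics are bounded and Lipschitz and a solution with positive clearance exists. We give a shorter proof in the same setting: exact reachable sets, sampling with full support, and a positive node-selection radius. After a change of clock, one use of Grönwall's inequality shows that all plans near the given solution are solutions. A bounded counter then shows that the tree acquires one of them. The proof needs no propagation of errors from set to set, no sequence of tolerances, no induction, and no infinite product.

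## 1 Introduction

A robot with an imperfect model needs a plan that works for every model it cannot rule out. Robust-RRT [1] searches for one by growing a random tree of reachable sets. Its main guarantee [1, Theorem 1] is *probabilistic completeness* (PC): for bounded Lipschitz dynamics, if a solution with positive clearance exists, the search succeeds with probability one. A proof has to establish two things:

- *Stability:* slightly perturbing the inputs and durations of the given solution yields another solution.
- *Discovery:* the tree eventually contains such a perturbation, although ever more nodes compete for selection.

The proof in [1] interleaves the two. It derives a one-step estimate for trajectories and lifts it to a Lipschitz estimate for reachable sets. It then uses an infinite product to show that each node is eventually extended by a suitable step. An induction along a funnel of geometrically growing tolerances combines these facts, and a second pass treats the times between nodes.

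**Contributions.** We prove the same theorem, under the assumptions of [1] and the conventions spelled out in Section 4, by treating the two tasks separately.

1. **Stability from one inequality.** We align the switching times of two plans and compare whole trajectories. One explicit tolerance serves all steps and all intermediate times.
2. **Discovery from one counter.** The tree's progress along an $n$-step solution can increase at most $n$ times. The conditional probabilities of an increase therefore have a finite sum almost surely. On a failed run, they dominate a multiple of the harmonic series.

Beyond elementary facts about differential equations and expectations, we use only Grönwall's inequality.

**Organization.** Section 2 credits earlier work. Sections 3 and 4 recall the problem and the algorithm. Section 5 contains the proof, and Section 6 discusses it.

## 2 Related Work

**Completeness of RRT** is commonly argued by covering a solution with a chain of regions and tracking the furthest region reached [2,3]. We borrow the idea of tracking progress, but measure it on control sequences. Those analyses concern deterministic systems and use a constant lower bound on the chance of progress. Under uncertainty, nodes with the same nominal state can have very different reachable sets, so one cannot stand in for another.

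**Arguments in control space** are the closest to ours, apart from [1] itself. Yershov and LaValle [4] showed that the solutions of a deterministic Lipschitz planning problem form an open set of controls. Papadopoulos et al. [5] combined a whole-trajectory estimate with a recurrence for discovery probabilities, for deterministic dynamics, a fixed time step, and uniform node selection. The separation of stability from discovery comes from these works. Our change of clock is the time-scaling transformation of optimal control [6], applied here to the disturbance as well.

**Selection probabilities of order $1/k$** and the divergence of their sum appear in [1,5,7]. The selection bound in Step 1 below is the one in [1], and we rederive it. Step 2 is a special case of Lévy's conditional Borel–Cantelli lemma [8], which reduces to linearity of expectation because our counter is bounded.

None of these ingredients is new. Our contribution is to combine them into a short proof of the robust theorem, of which we know no earlier proof other than that of [1].

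## 3 Problem Formulation

Following [1], consider

$$\dot x_t={}^{\theta}f(x_t,u_t,w_t),\qquad x_0\in X_0,\quad \theta\in\Theta,\quad u_t\in\mathcal U,\quad w_t\in\mathcal W, \tag{1}$$

whose state evolves in $\mathcal X\subset\mathbb R^d$. The sets $X_0,\Theta,\mathcal U,\mathcal W$ are nonempty compact subsets of Euclidean spaces, and each ${}^{\theta}f:\mathbb R^d\times\mathcal U\times\mathcal W\to\mathbb R^d$ is continuous. The parameter $\theta$ is constant in time. The disturbance $w$ may be any $\mathcal W$-valued function of bounded variation. Trajectories are absolutely continuous and satisfy (1) almost everywhere.

A *step* is a pair $(\bar u,\tau)$ with $\bar u\in\mathcal U$ and $\tau>0$. A *plan* $u$ is a finite sequence of steps $(\bar u_i,\tau_i)_{0\le i<n}$. It applies $\bar u_i$ during $[t_i,t_{i+1})$, where $t_i=\sum_{j<i}\tau_j$. Its *reachable set* $X^u_t$ consists of the states attained at time $t$ as $(x_0,\theta,w)$ varies.

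*Robust Planning Problem.* Given obstacles $\mathcal C$ and a goal region $\mathcal X_G$, call a plan *safe* if $X^u_t\cap\mathcal C=\emptyset$ for all $t\in[0,t_n]$. Find a *solution*, meaning a safe plan with $X^u_{t_n}\subseteq\mathcal X_G$.

## 4 Robust-RRT

We identify each node of the tree with the plan leading to it. A node $v$ carries the final reachable set of that plan. It also carries a *nominal state* $\hat x_v\in\mathcal X$, the endpoint of the plan under one preselected realization of the uncertainty.

Fix $\zeta>0$ and $\tau_{\max}>0$. The tree starts with the empty plan as its root, and iteration $k=1,2,\dots$ proceeds as follows [1, Algorithms 1 and 2].

1. **Select a node.** Draw $x_s\sim\mathrm{Unif}(\mathcal X)$. Choose $v$ uniformly among the nodes with $\|\hat x_v-x_s\|\le\zeta$. If there are none, choose a node whose nominal state is nearest to $x_s$.
2. **Draw a step.** Independently draw $(\bar u,\tau)$ from $\mu=\mathrm{Unif}(\mathcal U)\times\mathrm{Unif}([0,\tau_{\max}])$.
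3. **Extend.** If $v$ followed by $(\bar u,\tau)$ is safe, add it to the tree. If it is a solution, return it.

**Conventions.** We make explicit three conventions on which the analysis in [1] also relies. There is no cap on the number of iterations. Reachable sets and the tests on them are exact. The distributions $\mathrm{Unif}(\mathcal X)$ and $\mathrm{Unif}(\mathcal U)$ have full support: every ball centered in the respective set has positive probability.

## 5 Robust-RRT is Probabilistically Complete

The two assumptions are those of [1]. We write $d_H$ for the Hausdorff distance.

**Assumption 1 (Bounded Lipschitz dynamics).** There are $K,\lambda\ge0$ such that, for all $x,y\in\mathbb R^d$, $u,u'\in\mathcal U$, $w\in\mathcal W$, and $\theta\in\Theta$,

$$\|{}^{\theta}f(x,u,w)-{}^{\theta}f(y,u',w)\|\le K\big(\|x-y\|+\|u-u'\|\big),\qquad \|{}^{\theta}f(x,u,w)\|\le\lambda .$$

**Assumption 2 (A $\delta$-robust solution).** There are $\delta>0$ and a solution $u^*=(\bar u^*_i,\tau^*_i)_{0\le i<n}$, of duration $T=t^*_n>0$, with the following property. A plan $u$ is a solution whenever

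$$d_H\big(X^u_{\sigma(t)},X^{u^*}_t\big)\le\delta\qquad\text{for all }t\in[0,T] \tag{2}$$

for some increasing bijection $\sigma$ from $[0,T]$ onto the time interval of $u$.

Splitting a step does not change the control signal, so we may suppose that $\tau^*_i\le\tau_{\max}$ for all $i$. Fix $\epsilon\in(0,1)$ with $\epsilon(\lambda+K)Te^{KT}\le\delta$, and let

$$G_i=\big\{(\bar u,\tau):\ \bar u\in\mathcal U,\ \ \|\bar u-\bar u^*_i\|\le\epsilon,\ \ 1-\epsilon\le\tau/\tau^*_i\le1\big\}.$$

By full support, $\mu(G_i)>0$. Call a plan with $j\le n$ steps *good* if its step $i$ lies in $G_i$ for every $i<j$. In particular, the root is good.

We use Grönwall's inequality [9] in the following form. If $g$ is continuous and $g(t)\le a+K\int_0^t g(s)\,\mathrm ds$ on $[0,T]$, with constants $a,K\ge0$, then $g(t)\le ae^{Kt}$ on $[0,T]$.

**Lemma 1 (Good plans work).** *Under Assumptions 1 and 2, every good plan with $n$ steps is a solution, and every good plan is safe.*

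*Proof.* Let $u$ be good with $n$ steps. Let $\sigma$ be the increasing map that sends each $[t^*_i,t^*_{i+1}]$ affinely onto $[t_i,t_{i+1}]$. Pair the trajectory $x$ of $u$ under $(x_0,\theta,w)$ with the trajectory $x^*$ of $u^*$ under $(x_0,\theta,w\circ\sigma)$. Composing with $\sigma$ or $\sigma^{-1}$ preserves the range and total variation of a disturbance, so every trajectory of either plan has a partner.

Put $y_t=x_{\sigma(t)}$. For almost every $t\in[t^*_i,t^*_{i+1}]$, Assumption 1 gives

$$\|\dot y_t-\dot x^*_t\|=\Big\|\frac{\tau_i}{\tau^*_i}\,{}^{\theta}f(y_t,\bar u_i,w_{\sigma(t)})-{}^{\theta}f(x^*_t,\bar u^*_i,w_{\sigma(t)})\Big\|\le\epsilon\lambda+K\big(\|y_t-x^*_t\|+\epsilon\big).$$

Since $y_0=x^*_0$, integration and Grönwall's inequality yield

$$\|y_t-x^*_t\|\le\epsilon(\lambda+K)Te^{KT}\le\delta\qquad\text{for all }t\in[0,T].$$

Thus each point of $X^u_{\sigma(t)}$ is within $\delta$ of a point of $X^{u^*}_t$, and conversely. This is (2), so $u$ is a solution.

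A shorter good plan becomes a good $n$-step plan when the remaining steps of $u^*$ are appended. It is therefore a prefix of a solution, hence safe. ∎

**Theorem 1 (Robust-RRT is PC).** *Under Assumptions 1 and 2, the algorithm of Section 4 almost surely returns a solution after finitely many iterations. If the loop is continued past its first success, the tree almost surely acquires a solution with exactly $n$ steps, where $n$ counts the steps of $u^*$ once any longer than $\tau_{\max}$ have been split.*

The second sentence is the $n$-step conclusion of [1], whose proof takes $\tau^*_i\le\tau_{\max}$ as given.

*Proof.* Let the loop run forever, and let $D_k$ be the largest number of steps of a good plan in the tree after $k$ iterations. Then $0=D_0\le D_1\le\dots\le n$. By Lemma 1, it suffices to show that $D_k$ almost surely reaches $n$. Let

$$\pi_k=\mathbb P\big(D_k>D_{k-1}\ \big|\ \text{iterations }1,\dots,k-1\big).$$

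**Step 1.** Suppose $D_{k-1}=j<n$, and let $v$ be any good $j$-step node in the tree. Let $b_v>0$ be the mass that $\mathrm{Unif}(\mathcal X)$ gives to the ball of radius $\zeta$ around $\hat x_v$. If $x_s$ falls in this ball, then $v$ is one of at most $k$ equally likely candidates. Independently, the new step falls in $G_j$ with probability $\mu(G_j)$. Such an extension of $v$ is good, so by Lemma 1 it is added to the tree. Hence

$$\pi_k\ge\frac{b_v\,\mu(G_j)}{k}. \tag{3}$$

**Step 2.** The counter increases at most $n$ times, so

$$\mathbb E\sum_{k\ge1}\pi_k=\mathbb E\,\#\{k:D_k>D_{k-1}\}\le n .$$

Thus $\sum_k\pi_k<\infty$ almost surely. On a run where $D_k$ never reaches $n$, it is eventually constant at some $j<n$. Nodes are never removed, so (3) then holds with one and the same $v$ for all large $k$, and $\sum_k\pi_k=\infty$. Such runs therefore have probability zero. ∎

## 6 Insights and Practical Considerations

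The proof is complete; the following remarks are not needed for it.

**Comparing whole trajectories keeps the parameter fixed.** The induction in [1] bounds the distance between two child sets by the distance between their parents and the difference between the steps. With an unknown constant $\theta$, this needs extra care, because a reachable set does not record which parameter produced which state.

For example, take $\dot x=\theta u$ with $X_0=\{0\}$ and $\Theta=\mathcal U=[-1,1]$. The one-step plans $(1,1)$ and $(-1,1)$ both reach $[-1,1]$. Appending the same step $(1,1)$ gives $[-2,2]$ in the first case and $\{0\}$ in the second. The induction can be repaired by running it separately for each $\theta$. Lemma 1 avoids the issue, since it never restarts from a set.

An implementation might instead propagate only the parent set, which lets $\theta$ change between steps. If Assumption 2 holds for these larger sets, with all $\tau^*_i\le\tau_{\max}$, our proof still applies: paired trajectories simply use the same parameter on step $i$.

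**The counter also gives a rate.** In the setting of Theorem 1, suppose that $b_v\ge b>0$ for all possible nodes, as holds when $\mathcal X$ is a box. Put $c=\min_i\mu(G_i)$ and $\Phi_k=2^{n-D_k}-1$. Each increase of the counter at least halves $\Phi_k$, so (3) gives

$$\mathbb E\,\Phi_k\le\Big(1-\frac{bc}{2k}\Big)\,\mathbb E\,\Phi_{k-1}.$$

Since $\Phi_N\ge1$ whenever $D_N<n$,

$$\mathbb P(\text{no solution within }N\text{ iterations})\le\mathbb E\,\Phi_N\le2^n\exp\Big(-\frac{bc}{2}\sum_{k=1}^N\frac1k\Big)\le2^nN^{-bc/2}.$$

Convergence rates for deterministic systems with uniform node selection were studied in [5].

**The scope is that of the original theorem.** The experiments in [1] use $\zeta=0$ and sampled approximations of the reachable sets, and one of them has hybrid dynamics. Neither the original theorem nor our proof covers these variants.

## 7 Conclusion

For bounded Lipschitz dynamics with a $\delta$-robust solution, the completeness of Robust-RRT with exact reachable sets and $\zeta>0$ follows from two short observations. On a common clock, all good plans track the given solution. A counter that can increase only $n$ times has probability zero of stalling while its chances of increasing have an infinite sum.
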